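# Rare Active Sets: When Sampling Can and Cannot Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misra, Roald and Ng learn the optimal active sets of a parametric program by solving it at random inputs until the unseen sets have probability at most $\alpha$. Any such procedure needs on the order of $1/\alpha$ samples in the worst case. We ask how far this can be improved by an algorithm that knows the program and its log-concave input distribution. We consider low-complexity systems, in which $K_0$ active sets carry all but $\alpha/2$ of the probability.

Under the randomized Strong Exponential Time Hypothesis, the exponent of $1/\alpha$ cannot be lowered once the program has a single convex quadratic constraint. This holds even for Gaussian inputs and polynomial $K_0$. Without that constraint the exponent is zero. Linear programs with uncertain right-hand sides and unique optima take time polynomial in the input size, $K_0$ and $\log(1/\alpha)$. Strictly convex quadratic programs with linearly independent binding constraints take quasi-polynomial time multiplied by $\alpha^{-\beta}$, for every fixed $\beta>0$. All three cases occur in DC optimal power flow.

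## 1 Introduction

Power grids and other engineered systems are operated by solving one optimization problem repeatedly, with changing inputs. Misra, Roald and Ng (2018) observed that a few sets of binding constraints often account for nearly all inputs. Their algorithm *DiscoverMass* collects these active sets from random samples. It stops when it can certify that the missing sets have probability at most $\alpha$.

Their experiments use $\alpha=0.05$. An unlisted active set can lead to an infeasible decision, so an operator may want a far smaller value. Sampling then becomes expensive, since a set of probability $2\alpha$ typically first appears after order $1/\alpha$ draws. However, their experiments have two features that sampling does not use:

1. The optimization problem is known explicitly.
2. The inputs are normal or uniform, and hence log-concave.

The goal of this paper is to determine what these features are worth. The answer depends sharply on whether the constraints are linear.

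Earlier coverage guarantees for active sets rest on random sampling. The stopping rule of *DiscoverMass* uses $\Omega(\alpha^{-2})$ samples, as does the Good–Turing rule of Bertsimas and Stellato (2021). If $K_0$ is known, the calculation behind Theorem 3 of Misra et al. shows that $O(K_0/\alpha)$ samples suffice at constant confidence. Ji et al. (2017) and Falsone et al. (2026) also generate the regions of a parametric program from random inputs. Explicit model predictive control avoids sampling by enumerating every region (Bemporad et al. 2002), but the number of regions can be exponential even when $K_0$ is small.

A related field is rare-event simulation. Owen et al. (2019) efficiently estimate the Gaussian probability outside one polyhedron, which corresponds to a list with one active set. Bai et al. (2022) treat piecewise linear models by finding dominating points with mixed-integer programming. For overlapping polyhedra, even boxes, the uncovered volume is NP-hard to approximate (Bringmann and Friedrich 2010). The regions of distinct active sets do not overlap, and our algorithms depend on this.

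Our main contributions are as follows.

(i) **A lower bound.** Under the randomized Strong Exponential Time Hypothesis (SETH), the exponent $1$ in $1/\alpha$ is optimal for low-complexity systems with one convex quadratic constraint and normal or uniform inputs (Theorem 1).

(ii) **An exponential improvement for linear programs.** With log-concave right-hand sides and unique optima, the dependence on $1/\alpha$ is polylogarithmic (Theorem 2).

(iii) **Exponent zero whenever the regions are explicit polyhedra.** This covers nondegenerate strictly convex quadratic programs with log-concave inputs, at the cost of a quasi-polynomial factor (Theorem 3). The main step is a sampler for the part of a convex body left uncovered by disjoint polyhedra, in arbitrary dimension.

The upper bounds require the input density, whereas *DiscoverMass* requires only samples. The lower bound is conditional and concerns the worst case. Theorem 3 is an asymptotic result, and we do not propose it as a practical method.

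Section 2 defines the problem and Section 3 states the results. Section 4 contains the proofs. Section 5 applies the results to optimal power flow, and Section 6 concludes.

## 2 The Discovery Problem

Consider the parametric program
$$x^*(\omega)\in\operatorname{argmin}\{f(x,\omega):\ g_j(x,\omega)\le0,\ j\in[m]\}.\tag{1}$$
The parameter $\omega\in\mathbb R^d$ has a distribution $\mathbb P$ supported on the set $\Omega$ where (1) is feasible. The *optimal active set* $\mathcal A^*(\omega)$ consists of the constraints that bind at $x^*(\omega)$.

**Definition 1** (Misra et al. 2018). The *mass* of a list $\mathcal O$ of active sets is $\mathbb P(\mathcal A^*(\omega)\in\mathcal O)$. A system is *$(\alpha_0,K_0)$-low-complexity* if some list of $K_0$ active sets has mass greater than $1-\alpha_0$.

We write $U=\{\omega\in\Omega:\mathcal A^*(\omega)\notin\mathcal O\}$ for the set left uncovered by $\mathcal O$. For $\alpha,\delta\in(0,1/2)$, put
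$$L=(\text{input size})+K_0+\log(1/\alpha)+\log(1/\delta).$$

**Definition 2.** An algorithm *solves discovery in time $T$* if, without being told $K_0$, it has two properties.

- On every input, it returns a list of mass below $1-\alpha$ with probability at most $\delta$.
- On every $(\alpha/2,K_0)$-low-complexity system, it halts within time $T$ with probability at least $1-\delta$.

### 2.1 Polyhedral programs

**Definition 3.** A program is *polyhedral* if, for almost every $\omega$, one can compute in polynomial time both $\mathcal A^*(\omega)$ and the inequalities of a polyhedron that equals $\{\omega'\in\Omega:\mathcal A^*(\omega')=\mathcal A^*(\omega)\}$ up to a Lebesgue-null set. This polyhedron is the *cell* of the active set.

The main example is a strictly convex quadratic program whose linear cost and right-hand side are affine in $\omega$, and whose binding constraints are almost surely linearly independent. For each active set, the optimality conditions give affine solutions and multipliers. The cell is the set where the solution is feasible and the inequality multipliers are nonnegative (Bemporad et al. 2002).

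### 2.2 Model of computation

We call $\mathbb P$ *explicit log-concave* if it meets three conditions:

- Its density is proportional to $e^{-V}$, where $V$ is convex and $0\le\min V\le1$.
- We can compute $V$ and a subgradient, or a separating hyperplane where $V=\infty$, in polynomial time.
- Its mean, covariance and inverse covariance have norm at most $2^L$.

We use two standard subroutines for a convex set $R$ given by a separation oracle. Throughout, $B$ is the Euclidean unit ball.

- We can estimate $\mathbb P(R)$ to any fixed relative error and sample from $\mathbb P(\cdot\mid R)$ (Dyer et al. 1991; Lovász and Vempala 2006).
- If $R$ is a bounded body, we can find affine coordinates in which $B\subseteq R\subseteq 2d^2B$ (Grötschel et al. 1988).

Both take time polynomial in $L$ and $\log(1/\tau)$. Here $\tau$ bounds the failure probability, the sampling error in total variation, and the mass below which a set may be reported empty. Taking $\tau=2^{-\operatorname{poly}(L)}$ makes these errors negligible against all running times and weights below, so we omit them. In the upper bounds, real arithmetic has unit cost.

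## 3 Limits of Active Set Discovery

### 3.1 One quadratic constraint

Randomized SETH states that for every $\beta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{(1-\beta)n})$.

**Theorem 1.** *Assume randomized SETH and fix $\beta\in(0,1)$. Let $\mathbb P$ be either standard normal or uniform on $[-1,1]^d$. Consider programs with a linear objective, linear constraints and one convex quadratic constraint, in which $\omega$ enters only the right-hand sides, affinely. No algorithm returns a list of mass at least $1-\alpha$ with probability $2/3$ in time*
$$2^{L^{o(1)}}\alpha^{-(1-\beta)}.$$
*This holds even if the program is feasible and solvable in polynomial time for every $\omega$, and is $(\alpha^2,K_0)$-low-complexity for a known $K_0$ polynomial in its size.*

Since $O(K_0/\alpha)$ samples suffice on these instances, the exponent is exactly $1$. The algorithm may output active sets that it has never observed, so guessing does not evade the bound.

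### 3.2 An algorithm for linear constraints

Our algorithm draws each new input directly from the uncovered set. A *residual step* takes the current list and, except with a prescribed failure probability, does one of two things.

- It reports **stop**, and then $\mathbb P(U)\le\alpha$.
- It returns a point of $U$ with an absolutely continuous law. Then $\mathbb P(U)\ge3\alpha/4$, and this law is within total variation $1/12$ of $\mathbb P(\cdot\mid U)$.

> **Algorithm DiscoverRare.** Start with $\mathcal O=\emptyset$. For $k=1,2,\dots$:
> 1. Run a residual step with failure probability $\delta/(4k^2)$. For $k=1$, simply draw from $\mathbb P$.
> 2. If the step reports stop, return $\mathcal O$.
> 3. Otherwise solve (1) at the returned point and add its active set to $\mathcal O$.

**Theorem 2.** *Let $\mathbb P$ be explicit log-concave, and suppose that $\min\{c^\top x:Ax\ge b+F\omega\}$ almost surely has a unique optimum. Then DiscoverRare solves discovery in time $L^{O(1)}$. On an $(\alpha/2,K_0)$-low-complexity system, its list has $O(K_0+\log(1/\delta))$ members with probability at least $1-\delta$.*

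**Theorem 3.** *Let $\mathbb P$ be explicit log-concave and let the program be polyhedral. Then DiscoverRare solves discovery, with the same bound on the list, in time*
$$L^{O(\log L+\sqrt{\log(1/\alpha)})}.$$
*For every fixed $\beta>0$, this is at most $L^{O(\log L)}\alpha^{-\beta}$.*

The factor $L^{O(\log L)}$ is within the allowance of Theorem 1. Under SETH, a quadratic term therefore costs exponent $0$ in the objective and exponent $1$ in a constraint.

## 4 Proofs

Auxiliary notation is local to each subsection.

### 4.1 Proof of Theorem 1

Calabro et al. (2008) proved that randomized SETH is unchanged if formulas are promised to have at most one satisfying assignment. Let $\Phi$ be such a $k$-CNF formula, with no empty clause, on a large number $n$ of variables.

We use a quadratic to force near-integrality, an idea that goes back to Sahni (1974). To obtain the sharp exponent, the satisfying assignment must correspond to an event of probability nearly $2^{-n}$. We must also keep the number of active sets small.

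**The program.** Fix an integer $r>8/\beta$ and put
$$b=r\lceil\log_2n\rceil,\qquad q=2^b,\qquad J=\lceil n/(rb)\rceil,\qquad Q=\{0,\dots,q-1\}^r.$$
Pad $\Phi$ to $rbJ$ variables, fixing the new ones by unit clauses. An assignment is then a tuple $(p_1,\dots,p_J)\in Q^J$.

Let $d=(r+1)J$ and divide $\omega$ into $J$ blocks of size $r+1$. In block $j$, multiply the first $r$ coordinates by $q$ to obtain $y_j\in\mathbb R^r$. Multiply the last by $rq^2$ to obtain $s_j$. Define
$$e_j=s_j-|y_j|^2,\qquad \rho_j(p)=|y_j-p|^2+e_j.$$
Each $\rho_j(p)$ is affine in $\omega$. Let $\mathcal G$ be the set consisting of the zero function and the following affine functions of $\omega$:

- (a) $-y_{ji}$ and $y_{ji}-(q-1)$, for all $j,i$;
- (b) $\sum_i(y_{ji}-a_i)(a_i+1-y_{ji})-e_j$, for all $j$ and $a\in Q$;
- (c) $\frac12-\sum_{j\in T}\rho_j(p_j)$, whenever $T$ is the set of blocks met by a clause and $(p_j)_{j\in T}$ falsifies that clause.

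For fixed $k$ and $r$, this family has polynomial size. Let $\bar t=n^{O(1)}$ bound its members on the box $\|\omega\|_\infty\le n$. Put
$$\Gamma=1+r(2+\bar t),\qquad \Delta=20(J+1),\qquad \Theta=1+J\Gamma(2+\Delta J).$$
The program minimizes $\Theta t+u+\sum_jz_j$ subject to
$$t\ge G(\omega)\quad(G\in\mathcal G),\tag{2}$$
$$u\ge0,\qquad u\ge\tfrac1{10}-\sum_j(e_j+\Gamma t),\tag{3}$$
$$z_j\ge0,\qquad z_j\ge\Delta u-j-\rho_j(p)-\Gamma t\quad(j\in[J],\ p\in Q).\tag{4}$$
The only nonlinear constraint is the second one in (3), which bounds $\sum_j|y_j|^2$ by an affine function. Copying the $y_j$ into decision variables by equalities, which always bind, gives the form stated in the theorem.

For fixed $t$, it is optimal to take $u$, and then each $z_j$, as small as possible. Raising $t$ lowers $u+\sum_jz_j$ at a rate of at most $\Theta-1$. The optimum is therefore unique and explicit, with $t=\max_{G\in\mathcal G} G(\omega)$. From now on $t,u,z_j$ denote their optimal values.

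**There are few active sets.** Suppose $\|\omega\|_\infty\le n$, and let $\hat p_j$ be a point of $Q$ nearest to $y_j$. We claim that
$$e_j+\Gamma t\ge\tfrac12\|y_j-\hat p_j\|_1.\tag{5}$$
Use (b) with $a_i$ equal to $\lfloor y_{ji}\rfloor$ clipped to $[0,q-1]$, and write $\xi_i=|y_{ji}-\hat p_{ji}|$. If $y_{ji}\in[0,q-1]$, the $i$th summand is at least $\xi_i/2$. Otherwise $\xi_i\le t$ by (a), and the summand is at least
$$-\xi_i(1+\xi_i)\ge\xi_i/2-t(2+\bar t).$$
Since (b) is at most $t$, summing over $i$ proves (5).

If $u=0$, then (5) shows that the only binding constraints in (4) are $z_j\ge0$.

If $u>0$, then $\sum_j(e_j+\Gamma t)<1/10$, so $\sum_j\|y_j-\hat p_j\|_1<1/5$. The numbers $\theta_j=\rho_j(\hat p_j)+\Gamma t$ are thus nonnegative, and their sum is less than $1/25+1/10<1/2$. If $\hat p$ falsified a clause, (c) would give $\sum_{j\in T}\theta_j\ge1/2$. Hence $\hat p$ is the unique satisfying assignment $p^*$.

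In this case the constraint $(j,p)$ of (4) binds exactly when $p=p_j^*$ and $\Delta u\ge j+\theta_j$. The constraint $z_j\ge0$ binds exactly when $\Delta u\le j+\theta_j$. These thresholds increase strictly with $j$, so (4) has at most $2J+1$ binding patterns in all.

Almost surely exactly one constraint in (2) binds, and (3) has at most three patterns. Thus $K_0=3(2J+1)|\mathcal G|$ active sets cover the box up to a null set. The mass outside the box is at most $2de^{-n^2/2}$.

**The satisfying assignment has large mass.** Suppose that $p^*$ exists, and let $\gamma=1/(40rJ)$. Consider the event $E$ that, for all $j$ and $i$,
$$y_{ji}\in[0,q-1],\qquad |y_{ji}-p^*_{ji}|\le\gamma,\qquad e_j\in[r\gamma,2r\gamma].$$
On $E$, every summand in (b) is at most $\gamma$. Every tuple in (c) differs from $p^*$ in some block, and that block contributes at least $(1-\gamma)^2>1/2$. Hence $t=0$, $u\ge1/20$ and $\Delta u\ge J+1$. All constraints $(j,p_j^*)$ bind, so the active set spells out $p^*$.

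The event $E$ lies in $[0,1]^d$, where both densities are at least $5^{-d}$. For large $n$ we have $5/\gamma\le n$, and also $n^{r+1}\le q^2$. Therefore
$$\mathbb P(E)\ge\big((\gamma/5)^{r+1}q^{-(r+2)}\big)^J\ge q^{-(r+4)J}.$$

**The reduction.** Set $\alpha=\frac12q^{-(r+4)J}$, so that
$$\log_2(1/\alpha)=(1+4/r)n+O(\log n).$$
The mass outside the box is below $\alpha^2$, so the system is $(\alpha^2,K_0)$-low-complexity whether or not $\Phi$ is satisfiable.

If $\Phi$ is satisfiable, any list of mass at least $1-\alpha$ contains an active set that occurs on $E$. We decode each listed set and test the resulting assignment. Since $L=n^{O(1)}$ and $(1-\beta)(1+4/r)<1-\beta/2$, the supposed algorithm decides $\Phi$ in time $O(2^{(1-\beta/2)n})$ for every $k$. This contradicts randomized SETH. ∎

### 4.2 Proof of Theorem 2

**The outer loop.** This part applies to any implementation of the residual step. The failure probabilities sum to less than $\delta/2$, which gives the first property in Definition 2.

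Now fix $K_0$ active sets of total mass greater than $1-\alpha/2$. Each round that neither fails nor stops finds a new one of them with conditional probability at least
$$1-\frac{\alpha/2}{3\alpha/4}-\frac1{12}=\frac14.$$
There can be at most $K_0$ such successes. By the Chernoff bound, the algorithm stops within $8K_0+32\log(2/\delta)+O(1)$ rounds with probability at least $1-\delta$.

**The residual step.** We use the known fact that the value function identifies the region of a parametric linear program (Borrelli et al. 2001). Applied to an incomplete list, it decomposes $U$ into few convex pieces.

Each slack of each basic solution is affine in $\omega$. Call $\omega$ *generic* if every such slack that vanishes at $\omega$ vanishes identically. Almost every $\omega$ is generic.

Let $\mathcal A_1,\dots,\mathcal A_K$ be the listed sets, found at generic points $\omega_1,\dots,\omega_K$. Choose a basis in $\mathcal A_i$ and let $x_i(\omega)$ be its basic solution. At every generic $\omega$, the rows tight at $x_i(\omega)$ are exactly $\mathcal A_i$.

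Uniqueness of the optimum at $\omega_i$ implies that $c^\top z>0$ whenever $z\ne0$ and $A_{\mathcal A_i}z\ge0$. Hence, for every $\omega$ and every feasible $x$,
$$c^\top x\ge c^\top x_i(\omega),\quad\text{with equality only if }x=x_i(\omega).$$
For generic $\omega$, it follows that $\mathcal A^*(\omega)=\mathcal A_i$ exactly when $x_i(\omega)$ is feasible. In that case $c^\top x_i(\omega)>c^\top x_j(\omega)$ for all $j\ne i$. In particular, these $K$ affine cost functions are distinct, and only the most expensive candidate can be feasible.

Up to a null set, $U$ is therefore the disjoint union of the $Km$ convex sets
$$\{\omega\in\Omega:\ c^\top x_i(\omega)\ge c^\top x_j(\omega)\text{ for all }j,\ \text{and }l\text{ is the first row violated by }x_i(\omega)\}.$$
Estimate each mass to within $1\%$. If the estimates sum to at most $0.9\alpha$, report stop. Otherwise choose a piece in proportion to its estimate and sample from it. This is a residual step, and it takes polynomial time. ∎

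### 4.3 Proof of Theorem 3

For a quadratic program the candidates' costs are no longer affine, so the preceding decomposition is unavailable. We replace it with a result that uses only the disjointness of the cells.

**Proposition 1.** *Let $R_0\subset\mathbb R^d$, $d\ge2$, be a convex body given by a separation oracle, with volume normalized to $1$. Let $C_1,\dots,C_K$ be closed polyhedra with nonempty, pairwise disjoint interiors, and put $U=R_0\setminus\bigcup_iC_i$. Let $L$ bound the size of these data and $\log(1/\alpha)$.*

*There is a $T=L^{O(\log L+\sqrt{\log(1/\alpha)})}$ with the following property. Given $u\ge\max\{\operatorname{vol}U,\alpha\}$, one can draw in time $T$ a pair $(X,W)$ with $0\le W\le Tu$ and*
$$0.999\int_Uf\ \le\ \mathbb E[Wf(X)]\ \le\ 1.001\int_Uf\qquad\text{for all measurable }f\ge0.\tag{6}$$

We first deduce the theorem and then prove the proposition.

#### From Proposition 1 to a residual step

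We reduce to a uniform distribution. For an integer $p$, consider the convex body
$$R_0=\{(\omega,y)\in\mathbb R^{d+p}:|y|\le1-V(\omega)/p\}.$$
The $\omega$-marginal $\mu$ of its uniform distribution has density proportional to $(1-V/p)_+^p$. For $V\le p$,
$$0\le e^{-V}-(1-V/p)^p\le V^2e^{-V}/p.$$
With $V_0=V-\min V$, dilation about a minimizer gives $\int e^{-V_0/2}\le2^d\int e^{-V_0}$. Hence $\mathbb P(V>t+1)\le2^de^{-t/2}$. Suitable $t=O(d+\log(1/\alpha))$ and $p=O(t^2)$ now give
$$|\mu(E)-\mathbb P(E)|\le10^{-3}(\mathbb P(E)+\alpha)\quad\text{for every event }E.\tag{7}$$
Extend the listed cells to cylinders in $\mathbb R^{d+p}$.

Start with the least $u\ge1$ of the form $0.9\alpha\cdot2^k$, and maintain $\mu(U)\le u$. If $u=0.9\alpha$, report stop, which is correct by (7). Otherwise estimate $\mu(U)$ to within $u/100$ by averaging weights. By Hoeffding's inequality this takes $O(T^2)$ draws, times a logarithmic factor for confidence.

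If the estimate is at most $0.49u$, halve $u$ and repeat. If not, then $\mu(U)\ge0.48u\ge0.86\alpha$, so $\mathbb P(U)\ge3\alpha/4$. Draw pairs and accept each with probability $W/(Tu)$. A draw is accepted with probability $\Omega(1/T)$. By (6) and (7), the accepted $\omega$ has law within $1/12$ of $\mathbb P(\cdot\mid U)$.

This is a residual step, so the outer loop of Section 4.2 gives the stated time and list size. The last sentence of Theorem 3 follows from the arithmetic–geometric mean inequality.

#### The recursive sampler

The idea is that every uncovered point is of one of two kinds. Either it lies in a thin slab, where we gain volume, or a random path from it reaches a region from which half of the cells are excluded.

**Lemma 1.** *Suppose a log-concave density on $\mathbb R^d$, $d\ge2$, is at least half its maximum on a ball of radius $\rho$. If $g$ is affine with unit gradient, then $\{|g|\le w\}$ has probability at most $16dw/\rho$.*

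*Proof.* Choose $p$ in the ball with $|g(p)|\ge\rho$. For $0\le s\le1/d$, the map $x\mapsto(1-s)x+sp$ has Jacobian at least $1/4$. By log-concavity, it lowers the density by a factor of at most $2$. So the image of the slab has at least $1/8$ of the slab's probability. Values of $s$ spaced $2w/\rho$ apart give at least $\rho/(2dw)$ images, disjoint up to null sets. ∎

For $i\ne j$, use linear programming to find a nonconstant affine function $g_{ij}$ that is nonnegative on $C_i$ and nonpositive on $C_j$. Write each cell as an intersection of nonconstant inequalities $h\ge0$. Let $\mathcal H$ be the indexed family of all these functions $h$ and $g_{ij}$.

Enlarge $L$ polynomially so that it exceeds $d$, $K$, $|\mathcal H|$ and $10^5$. Put
$$\Lambda=\sqrt{\log(1/\alpha)},\qquad \varepsilon=\frac{e^{-\Lambda}}{16d},\qquad \eta=L^{-2},\qquad D=2d^2.$$

Call a pair satisfying bounds of the form (6) for a set a *weighted sample* of that set. We combine weighted samples by the *union rule* of Karp and Luby (1983). To sample $E_1\cup\dots\cup E_k$, choose $i$ with probability $p_i$, sample $E_i$, and divide the weight by $p_i$. Set the weight to zero if the point lies in an earlier set. This preserves the constants in (6). An empty union returns weight zero.

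The procedure $\operatorname{Draw}(R,I)$ returns a weighted sample of $U\cap R$, where $R\subseteq R_0$ is convex. It maintains two invariants:

- Cells with indices outside $I$ miss the interior of $R$.
- Inequalities marked as *retired* have no zero on $R$. Recursive calls inherit the marks.

We begin with $\operatorname{Draw}(R_0,[K])$ and no marks.

**Case 1: a small region.** Estimate $\operatorname{vol}R$ by $v$, to relative error $10^{-4}$. If $v\le2u/\eta$, return a uniform point $X\in R$ with weight $v\,\mathbf 1_U(X)$.

Otherwise
$$\operatorname{vol}(U\cap R)\le u\le\eta\operatorname{vol}R,\tag{8}$$
and in particular $I\ne\emptyset$. Choose coordinates with $B\subseteq R\subseteq DB$, and scale each member of $\mathcal H$ to have unit gradient. For $i\in I$, an unretired inequality $h$ of $C_i$, and a sign $s$, define
$$I^s(i,h)=\{j\in I\setminus\{i\}:\ |g_{ij}-sh|\le\varepsilon\text{ on }DB\}.$$

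**Case 2: some $I^s(i,h)$ has at least $|I|/4$ members.** Within $R$, the corresponding cells lie in $\{sh\le\varepsilon\}$. Apply the union rule to the following three calls, retiring $h$ in the first two.

| Region | Index set | Probability |
|---|---|---|
| $R\cap\{sh\le-\varepsilon\}$ | $I$ | $1-1/L$ |
| $R\cap\{sh\ge\varepsilon\}$ | $I\setminus I^s(i,h)$ | $1/(2L)$ |
| $R\cap\{-\varepsilon\le h\le\varepsilon\}$ | $I$ | $1/(2L)$ |

This is a geometric analogue of the split on a frequent variable used by Fredman and Khachiyan (1996).

**Case 3: all these sets have fewer than $|I|/4$ members.** For each pair $(i,h)$ as above, put $I(i,h)=I^+(i,h)\cup I^-(i,h)$ and
$$R_{i,h}=R\cap\{h\le0\}\cap\{g_{ij}\ge0\text{ for all }j\in I\setminus(I(i,h)\cup\{i\})\}.$$
Only cells indexed by $I(i,h)$ can meet the interior of $R_{i,h}$, and $|I(i,h)|<|I|/2$. Define
$$S=U\cap\bigcup_{i,h}R_{i,h},\qquad F=\{x\in U\cap R:\ |g(x)|>\varepsilon\text{ for all }g\in\mathcal H\}.$$
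Apply the union rule, with probabilities $1/2$, to the following two parts of $U\cap R$.

- For $(U\cap R)\setminus F$, apply the union rule uniformly to the calls $\operatorname{Draw}(R\cap\{|g|\le\varepsilon\},I)$ with $g\in\mathcal H$.
- For $F$, first obtain a weighted sample $(z,W)$ of $S$ by applying the union rule uniformly to the calls $\operatorname{Draw}(R_{i,h},I(i,h))$. Then return $(X,WY)$, with $(X,Y)$ given by the next lemma.

**Lemma 2.** *In Case 3 there is a randomized map $z\mapsto(X,Y)$, with $Y\ge0$, whose running time and weight $Y$ are at most $(L/\varepsilon)^{O(1)}$, such that for all measurable $f\ge0$,*
$$(1-6\eta)\int_Ff\ \le\ \int_S\mathbb E_z[Yf(X)]\,dz\ \le\ \int_Ff.$$

*Proof of Proposition 1, given Lemma 2.* Each call makes at most one recursive call. Along the resulting chain there are three kinds of moves.

1. *The first row of Case 2.* Each such move retires an inequality, so there are at most $L$. Together they multiply the weight by at most $(1-1/L)^{-L}\le4$.
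2. *Moves that shrink $I$.* Each removes at least a quarter of $I$, so there are $O(\log L)$. Each multiplies the weight by at most $(L/\varepsilon)^{O(1)}$.
3. *Moves into slabs.* By Lemma 1, each multiplies the volume by at most $16d\varepsilon=e^{-\Lambda}$. By (8), recursion continues only while the volume exceeds $\alpha=e^{-\Lambda^2}$. So there are at most $\Lambda+1$ such moves, and each multiplies the weight by at most $2L$.

The weight in Case 1 is at most $2L^2u$. Therefore
$$W\le8L^2u\,(L/\varepsilon)^{O(\log L)}(2L)^{\Lambda+1}=u\,L^{O(\log L+\Lambda)}.$$
The running time is $(L/\varepsilon)^{O(1)}$.

The only biases come from the final volume estimate and from at most $L$ uses of Lemma 2. By induction on the recursion, (6) holds with lower constant $(1-10^{-4})(1-6\eta)^L\ge0.999$ and upper constant $1+10^{-4}$. ∎

#### Proof of Lemma 2

We show that a random path from any point of $F$ visits $S$ with high probability. We then run the path backwards.

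**Step 1: the walk.** Put $\lambda=\varepsilon/(2D)$, $\sigma=\lambda\sqrt{\eta/d}$ and $\rho=\sigma/(2D)$. Let $\varphi$ be the density of $N(0,\sigma^2\mathrm{Id})$, and let $\ell(x)=\int_R\varphi(x'-x)\,dx'$.

From $x\in R$, the walk moves to $x'\in R$ with density $\varphi(x'-x)/\ell(x)$. This is a Gaussian version of the speedy walk of Kannan et al. (1997). It is reversible, with stationary law $\nu\propto\ell\,\mathbf 1_R$.

For $x\in R$, the ball $(1-\rho)x+\rho B$ lies in $R$ and within distance $\sigma$ of $x$. Hence Lemma 1 applies to every step with radius $\rho$, and
$$\ell(x)\ge e^{-1/2}\varphi(0)\operatorname{vol}(\rho B).\tag{9}$$
Since $(1-\lambda)R+\lambda B\subseteq R$, Markov's inequality gives $\ell\ge1-\eta$ on $(1-\lambda)R$. Thus $\int_R\ell\ge\frac12\operatorname{vol}R$, and (8) gives $\nu(U)\le2\eta$.

Given $x\in F$, start the walk at $x_0=(1-\lambda)x$. As $|x-x_0|\le\varepsilon/2$, no member of $\mathcal H$ changes sign between $x$ and $x_0$. So $x_0\in U$, and $|g(x_0)|\ge\varepsilon/2$ for all $g\in\mathcal H$.

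**Step 2: mixing.** We bound the spectral gap by a conditional-variance calculation of the kind used for proximal samplers (cf. Chen et al. 2022). It needs two known facts.

- A Gaussian of covariance $s^2\mathrm{Id}$, conditioned on a convex set, has covariance at most $s^2\mathrm{Id}$ (Brascamp and Lieb 1976).
- A log-concave random vector $y$ satisfies $\operatorname{Var}\psi(y)\le C\,\mathbb E|y|^2\,\mathbb E|\nabla\psi(y)|^2$, with $C$ universal (Kannan et al. 1995, with Cheeger's inequality).

Put $s=\sigma/\sqrt2$ and write $\varphi=\varphi_s*\varphi_s$. A stationary step $(x,x')$ can be generated in two stages. First draw $y$ from the log-concave density proportional to $(\mathbf 1_R*\varphi_s)^2$. Then draw $x$ and $x'$ independently from $N(y,s^2\mathrm{Id})$ conditioned on $R$. Given $(x,x')$, the vector $y$ is normal with mean $(x+x')/2$ and covariance $\sigma^2\mathrm{Id}/4$. Hence $\mathbb E|y|^2\le2D^2$.

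For bounded $f$, let $\psi(y)=\mathbb E[f(x)\mid y]$. Then $\nabla\psi=s^{-2}\operatorname{Cov}(f(x),x\mid y)$, so the first fact gives $|\nabla\psi|^2\le s^{-2}\operatorname{Var}(f(x)\mid y)$. The second fact now gives
$$\operatorname{Var}\psi\le\frac{2CD^2}{s^2}\,(\operatorname{Var}_\nu f-\operatorname{Var}\psi).$$
Since $\operatorname{Cov}(f(x),f(x'))=\operatorname{Var}\psi$, the transition operator is positive semidefinite and has spectral gap $\Omega(\sigma^2/D^2)$.

By (9), the density of $x_1$ relative to $\nu$ is at most $3(D/\rho)^d$. So for some $n=(L/\varepsilon)^{O(1)}$, the law of $x_n$ is within $\eta$ of $\nu$. In particular, $x_n$ lies in a cell with probability at least $1-3\eta$.

**Step 3: different hyperplanes are crossed at different times.** Join $x_0,\dots,x_n$ by segments, and cut each segment into $N$ equal *pieces*. The pieces begin at the *grid points*
$$z_{t,k}=x_t+\tfrac kN(x_{t+1}-x_t),\qquad 0\le t<n,\quad 0\le k<N.$$
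Call $g,h\in\mathcal H$ *transversal* if neither $|g-h|$ nor $|g+h|$ is bounded by $\varepsilon$ on $DB$. We claim that, for suitable $N=(L/\varepsilon)^{O(1)}$, with probability at least $1-2\eta$ no piece contains zeros of both members of a transversal pair.

Put $\kappa=\eta\rho/(16dnL)$. By Lemma 1, with probability at least $1-\eta$ we have $|g(x_t)|\ge\kappa$ for all $g\in\mathcal H$ and $t<n$.

Condition on an $x_t$ satisfying these bounds. Suppose that a piece of the next segment contains a zero $p$ of $h$ and a zero of $g$, where $g,h$ are transversal. Then $|g(p)|\le2D/N\le\varepsilon/2$, provided $N\ge4D/\varepsilon$. Transversality forces $|\nabla g\pm\nabla h|\ge\varepsilon/(4D)$ for both signs. So the sine of the angle between the gradients is at least $\varepsilon/(6D)$.

The affine function $G=g(x_t)h-h(x_t)g$ therefore has a gradient of norm at least $\kappa\varepsilon/(6D)$, and it vanishes at $x_t$. Write $p=x_t+\theta(x_{t+1}-x_t)$ with $\theta\in(0,1]$. Since $|h(x_t)|\le2D\theta$,
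$$|G(x_{t+1})|=\frac{|G(p)|}{\theta}=\frac{|h(x_t)|\,|g(p)|}{\theta}\le\frac{4D^2}{N}.$$
Thus $x_{t+1}$ lies in a slab of half-width $24D^3/(\kappa\varepsilon N)$ that is determined by $x_t$, $g$ and $h$. By Lemma 1, the total probability over all times and pairs is at most
$$nL^2\cdot\frac{16d}{\rho}\cdot\frac{24D^3}{\kappa\varepsilon N}.$$
Choosing $N$ to make this at most $\eta$ proves the claim.

**Step 4: the path visits $S$.** With probability at least $1-5\eta$, the conclusions of Steps 2 and 3 both hold. Let $p$ be the first point of the path that lies in a cell, say $C_i$. The path almost surely stays in the interior of $R$, so $i\in I$. Let $z$ be the last grid point strictly before $p$. Then $z\in U$.

Some inequality $h$ of $C_i$ satisfies $h(z)<0\le h(p)$. It has a zero on the piece beginning at $z$, so it is not retired. For $j\in I\setminus(I(i,h)\cup\{i\})$, the pair $h,g_{ij}$ is transversal, so $g_{ij}$ has no zero on this piece. Since $g_{ij}(p)\ge0$, we get $g_{ij}(z)>0$. Hence $z\in U\cap R_{i,h}\subseteq S$.

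**Step 5: reversal.** Given $z\in S$, choose $(t,k)$ uniformly and draw $v$ with density $\varphi$. Set
$$x_t=z-\tfrac kNv,\qquad x_{t+1}=x_t+v.$$
If either point is outside $R$, return $Y=0$. Otherwise run $t$ steps of the walk from $x_t$, and label the results $x_{t-1},\dots,x_0$. Put $X=x_0/(1-\lambda)$. If $X\in F$ and no grid point before $z_{t,k}$ lies in $S$, set
$$Y=nN(1-\lambda)^{-d}\le2nN.$$
Otherwise set $Y=0$.

The map $(z,v)\mapsto(x_t,x_{t+1})$ has Jacobian $1$. When $z$ is integrated against Lebesgue measure, the resulting density on $R^{t+2}$ is
$$\varphi(x_{t+1}-x_t)\prod_{j=1}^t\frac{\varphi(x_j-x_{j-1})}{\ell(x_j)}=\ell(x_0)\prod_{j=0}^t\frac{\varphi(x_{j+1}-x_j)}{\ell(x_j)}.$$
The right side is $\ell(x_0)$ times the density of the forward walk. Summing over the index of the first visit to $S$, and substituting $x_0=(1-\lambda)x$, gives
$$\int_S\mathbb E_z[Yf(X)]\,dz=\int_Ff(x)\,\ell(x_0)\Pr\nolimits_{x_0}(\text{some grid point lies in }S)\,dx.$$
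By Steps 1 and 4, the factor multiplying $f(x)$ lies in $[1-6\eta,1]$. This proves Lemma 2, and with it Theorem 3. ∎

## 5 Application to Optimal Power Flow

The DC optimal power flow (OPF) problem tested by Misra et al. is a linear program with uncertain right-hand side. Its feasible parameters form a convex set, so their normal and uniform distributions remain log-concave after conditioning on feasibility. Theorem 2 therefore applies when the optimal dispatch is almost surely unique. Theorem 3 applies to strictly convex quadratic generation costs when the binding constraints are almost surely linearly independent.

Now add losses, supplied at the reference bus. The line flows $f_l$ remain linear in the other injections, and total net injection must equal $\sum_lr_lf_l^2$, with resistances $r_l\ge0$.

**Corollary 1.** *Under randomized SETH, the lower bound of Theorem 1 holds for DC OPF with linear costs and quadratic losses. Here the network data are arbitrary, limits may be infinite, and the uncertain injections occupy a subset of the buses.*

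*Proof.* We embed the program (2)–(4). Create a generator bus for each of $t,u,z_1,\dots,z_J$, with its objective coefficient as cost, and a bus for each coordinate of $\omega$. Add an auxiliary generator and a reference generator, both of zero cost, on two more buses. Call these $N$ buses *terminals*.

Let $\iota$ be the vector of terminal injections net of losses, so that its entries sum to zero. Every linear form in the non-reference injections is a positive multiple of $(a-a')^\top\iota$, for some positive probability vectors $a,a'$.

To measure such a form, add two buses with no injection. Join the first to each terminal $i$ with susceptance $\tau a_i$, and the second with susceptance $\tau a_i'$. Join them to each other with susceptance $\tau$. By Kirchhoff's equations, the flow on this last line is $\tau(a-a')^\top\theta/3$, where $\theta$ is the vector of terminal angles.

Eliminating all added buses induces susceptances between the terminals that are proportional to $\tau$. Choose $\tau$ so that these are below $1$, and add direct lines to raise each to exactly $1$. Then $\iota=(N\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)\theta$. So each measuring line carries an exact positive multiple of its form.

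Impose the linear constraints of (2)–(4) as limits on measuring lines. Give resistance only to lines measuring the $y_{ji}$, scaled so that the losses equal $\sum_j|y_j|^2$. Use one more measuring line, with equal upper and lower limits, to fix the auxiliary generator so that the non-reference injections sum to
$$u-\tfrac1{10}+\sum_js_j+J\Gamma t.$$
An upper limit of zero on the reference generator is now exactly the quadratic constraint in (3). Set all remaining limits to be infinite.

The network has polynomial size. Its active sets are those of (2)–(4), together with constraints that always bind. ∎

These networks are artificial, and the corollary makes no claim about standard benchmark systems.

## 6 Conclusion

For low-complexity systems with known log-concave inputs, the cost of finding rare active sets depends on the shape of their regions. With explicit polyhedral regions, the exponent of $1/\alpha$ is zero up to a quasi-polynomial factor. For linear programs with uncertain right-hand sides and unique optima, the dependence is polylogarithmic. Under randomized SETH, one convex quadratic constraint restores the exponent $1$ of plain sampling. We leave open whether quadratic programs admit a running time that is polynomial, or quasi-polynomial, in $L$ alone.
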